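# Beyond Four Classes: When Checkered Regression Is a Universal Approximator

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkered regression (Achab, 2023) predicts a distribution over $c$ classes by circularly convolving $m$ SoftArgMax units. We ask whether it can approximate every posterior distribution as $m$ grows, and show that the answer is yes if and only if $c\ge 5$. With five or more classes, the model is universal in every dimension and for every input distribution. With two, three or four classes, it fails to be universal for every input distribution that has a density. The threshold comes from a factorization theorem for probability laws on a cyclic group, which we prove by a topological parity argument. We also find the rate in the universal regime: for piecewise constant posteriors under a margin condition, the worst-case error is of order exactly $1/\log m$ in every dimension $d\ge2$.

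## 1 Introduction

A one-hidden-layer network with a SoftArgMax output can approximate any posterior distribution (Cybenko, 1989; Leshno et al., 1993). The proofs rely on the fact that sums of hidden units form a vector space, and the number of classes plays no role in them.

Achab (2023) proposed a different way to combine units, as the main application of his theory of sum-log-concave optimization. In *checkered regression*, each unit is a multiclass logistic regression that draws a random label, and the labels are added modulo $c$. He showed that this model gives the exact posteriors of certain Gaussian mixtures that are not linearly separable. To our knowledge, nobody has asked whether it reaches all posteriors. The classical arguments do not apply, because convolution can add noise but cannot remove it.

We answer this question with two ingredients. The first is algebraic. Factorization of laws on finite abelian groups goes back to Vorob'ev (1954), and Picci et al. (1998) studied it in terms of prime stochastic circulant matrices. The decomposability of laws with full support, and small cases such as Examples 2.2 and 2.3, should be credited to that literature. We need a statement for all $c\ge5$ (Theorem 3.1), for which we know no earlier source.

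The second ingredient is geometric. Davies (1952) covered any measurable planar set by lines at no cost in area. His theorem was extended to higher dimensions (Falconer, 1986), general measures (Csörnyei, 2001) and curves (Chang et al., 2026). We borrow the idea of repeated small tilts from these Venetian blind constructions, including the zigzag form of Chang and Csörnyei (2019). The logarithmic gain is that of the Perron tree (Keich, 1999). A covering is not enough here, since a point covered twice receives its noise twice. We therefore build a family that covers most points exactly once, and we control its size. Our lower bound on the rate uses a maximal inequality of Katz (1999).

**Key contributions**

1. Checkered regression is a universal approximator of posteriors if and only if it has at least five classes (Theorem 6.1).
2. For all $c\ge5$ and $d\ge2$, it approximates piecewise constant posteriors satisfying a margin condition at the rate $O(1/\log m)$, and this rate cannot be improved (Theorem 6.2).

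**Notations** The classes form the group $\mathbb Z_c=\{0,\dots,c-1\}$. A *law* is an element of the probability simplex $\Delta_c$. We write $\delta_j$ for a Dirac law, $U$ for the uniform law, and $(r\circledast r')_j=\sum_i r_ir'_{j-i}$ for circular convolution. The laws $\delta_j\circledast q$ are the *shifts* of $q$. The SoftArgMax function is $\vec\sigma(z)_j=e^{z_j}/\sum_ie^{z_i}$. The symbol $|A|$ denotes cardinality or Lebesgue measure. For $A\subseteq\mathbb R^d$, the function $q^A:\mathbb R^d\to\Delta_c$ equals $q$ on $A$ and $\delta_0$ elsewhere.

## 2 Motivation

### 2.1 Placing a law on a wedge

A *unit* is a map $x\mapsto\vec\sigma(\Omega x+b)$ from $\mathbb R^d$ to $\Delta_c$. A *model of size $m$* is a pointwise convolution of at most $m$ units. This is Achab's multiclass checkered regression with intercepts. We call it *universal* for a Borel probability measure $\mu$ if, for $X\sim\mu$ and every Borel $p^*:\mathbb R^d\to\Delta_c$,
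$$\inf_p\ \mathbb E\,\|p(X)-p^*(X)\|_1=0,$$
where $p$ ranges over models of all sizes.

A law is *sparse* if it has at least two zeros. A *wedge* is a set $\{f_1\le0,\ f_2<0\}$ with $f_1,f_2$ affine. The two unused classes of a sparse law can serve as the two walls of a wedge.

**Lemma 2.1 (Wedge).** *Let $c\ge4$. If $q$ is sparse and $V$ is a wedge, then $q^V$ is a pointwise limit of models of size $4$.*

*Proof.* Suppose first that $q$ vanishes at two nonzero classes $j_1,j_2$. Give these classes the logits $R^2f_1-R$ and $R^4f_2+R^3$. Give any other class $j$ the logit $\log q_j$, or $-R$ if $q_j=0$. As $R\to\infty$, this unit tends to $q$ on $V$, to $\delta_{j_2}$ on $\{f_2\ge0\}$, and to $\delta_{j_1}$ elsewhere. Build a second unit in the same way from $(\delta_0,-j_1,-j_2)$. The convolution of the two tends to $q^V$.

In general, write $q=\delta_j\circledast q'$ with $q'_0>0$, and apply the first case to both factors. ∎

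### 2.2 Motivating examples

Lemma 2.1 leads us to ask which laws are convolutions of sparse laws. Call a non-Dirac law $q$ *indecomposable* if $q=r\circledast r'$ forces $r$ or $r'$ to be Dirac. If $r,r'$ have supports $A,B$ and $r\circledast r'$ vanishes at $j$, then $B$ and $j-A$ are disjoint. In particular $|A|+|B|\le c$.

**Example 2.2 (Three and four classes).** For $c=3$, this inequality shows that $(\frac12,\frac12,0)$ is indecomposable.

For $c=4$, the law $(\frac13,\frac13,\frac13,0)$ is indecomposable. Indeed, two non-Dirac factors would each have exactly two atoms. Neither support can be a coset of $\{0,2\}$, so both factors are supported on $\{0,1\}$ up to shifts. Then $1+z+z^2$ would have real roots.

**Example 2.3 (Five classes).** Let $q=(0,q_1,q_2,q_3,q_4)$ with $q_1,\dots,q_4>0$. We can write
$$q_1+q_2z+q_3z^2+q_4z^3=(z+s)(q_4z^2+uz+v),\qquad s,v>0.$$
Then $q_2q_3-q_1q_4=u(v+sq_3)$. If $q_2q_3\ge q_1q_4$, then $u\ge0$, so $q$ is a convolution of two sparse laws. Otherwise, list the classes along the progression $2,4,1,3$. The condition becomes $q_4q_1\ge q_2q_3$, which now holds.

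## 3 Factorization of laws

### 3.1 Sparse factors

The conclusion of Example 2.3 holds for every larger $c$. The reason is that, up to symmetry, a generic law with one zero has an even number of factorizations, and exactly one of them is trivial.

We use the standard degree modulo 2. If $F:M\to N$ is a proper $C^2$ map between manifolds without boundary of the same dimension, and $N$ is connected, then the regular values are dense and their fibers all have finite cardinality of the same parity (see Outerelo and Ruiz, 2009).

**Theorem 3.1 (Sparse factorization).** *Let $c\ge5$.*

*(i) Every law with a zero is a convolution of two sparse laws.*

*(ii) Every law is a convolution of finitely many sparse laws.*

*Proof.* **(i) Laws with a zero.** By shifting, assume that the zero is at class $0$. Convolutions of two sparse laws form a compact set, so it suffices to treat a dense subset of the face $\{q\in\Delta_c:q_0=0\}$.

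Consider the sphere and the affine space
$$\Sigma=\Big\{u\in\mathbb R^{\mathbb Z_c}:\sum_iu_i=0,\ \|u\|_2=1\Big\},\qquad H=\Big\{q\in\mathbb R^{\mathbb Z_c}:q_0=0,\ \sum_iq_i=1\Big\}.$$
Both have dimension $c-2$. For $u\in\Sigma$, set
$$P(u)_i=\frac{\max(u_i,0)^3}{\sum_j\max(u_j,0)^3},\qquad(\tau u)_i=-u_{-i},\qquad\Phi(u)=P(u)\circledast P(\tau u).$$
No coordinate of $u$ is both positive and negative, so $\Phi(u)_0=0$. Thus $\Phi$ is a $C^2$ map from $\Sigma$ to $H$.

Let $G$ be the group consisting of the maps $u\mapsto(u_{i-k})_i$ and $u\mapsto(-u_{k-i})_i$, for $k\in\mathbb Z_c$. A cyclic shift of $u$ shifts the two factors of $\Phi(u)$ in opposite directions, and $\tau$ exchanges them. Hence $\Phi$ is $G$-invariant.

Every element of $G$ other than the identity has a fixed subspace in $\mathbb R^{\mathbb Z_c}$ of dimension at most $\lfloor c/2\rfloor$. The set $\Sigma_0$ of points with nontrivial stabilizer is therefore a finite union of spheres of dimension at most
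$$\lfloor c/2\rfloor-1\le c-4.\tag{1}$$
Inequality (1) is where we use $c\ge5$. Since $\Phi$ is Lipschitz, the compact set $\Phi(\Sigma_0)$ has Hausdorff codimension at least two in $H$. Its complement $N=H\setminus\Phi(\Sigma_0)$ is thus open, dense and connected.

The group $G$ acts freely on $\Phi^{-1}(N)$, so $M=\Phi^{-1}(N)/G$ is a manifold. The induced map $M\to N$ is proper because $\Sigma$ is compact. Points of $N$ outside $\Delta_c$ have empty fibers. Hence every regular value has an even number of preimages in $M$.

Take a regular value $q\in N$ with $q_j>0$ for all $j\ne0$. Such points are dense in the face. Exactly one $u^*\in\Sigma$ satisfies $P(u^*)=q$: its coordinates $u^*_j$, $j\neq0$, are proportional to $q_j^{1/3}$. It has $P(\tau u^*)=\delta_0$, so $\Phi(u^*)=q$.

If $\Phi(u)=q$ and one factor is Dirac, an element of $G$ makes the second factor equal to $\delta_0$. Such a $u$ therefore lies in the orbit of $u^*$. By parity, there is another orbit, and so there is a $u$ with $\Phi(u)=q$ for which neither factor is Dirac. This $u$ has at least two positive and two negative coordinates. Both $P(u)$ and $P(\tau u)$ are then sparse.

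**(ii) Laws with full support.** Let $q\ne U$ have full support, and put $r_t=(1-t)\delta_0+t\delta_1$ for $0\le t\le\frac13$. The Fourier coefficients of $r_t$ are nonzero, so $r_t$ has a convolution inverse, which is a real vector with sum $1$.

The nontrivial Fourier coefficients of $r_{1/3}$ have modulus less than $1$. Hence the vectors $q\circledast r_{1/3}^{-n}$ are unbounded as $n\to\infty$. Choose $n$ such that this vector is strictly positive and the next one is not. By continuity, $q'=q\circledast r_{1/3}^{-n}\circledast r_t^{-1}$ is a law with a zero for some $t$. Now $q=q'\circledast r_{1/3}^{n}\circledast r_t$, and (i) applies to $q'$.

It remains to treat $U$. The values of each nontrivial character have $0$ in their convex hull. By Carathéodory's theorem, some law with at most three atoms has a zero Fourier coefficient at that character. These $c-1$ laws are sparse, and their convolution is $U$. ∎

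### 3.2 Indecomposable laws

Theorem 3.1 becomes false if we require three zeros in each factor. This will be the source of the slow rate.

**Proposition 3.2 (Two zeros).** *For every $c\ge5$, there is an indecomposable law with support $\{0,\dots,c-3\}$.*

*Proof.* Put $n=c-3$. The laws with this support that satisfy $q_j^2<q_0q_n$ for all $0<j<n$ form a nonempty open set $O$ of dimension $n$. Suppose that $q\in O$ equals $r\circledast r'$, where the supports $A,B$ have at least two elements each.

The set $B$ avoids $(-1-A)\cup(-2-A)$. This union has at least $|A|+1$ elements, with equality only if $A$ is a cyclic interval. So $|A|+|B|\le c-1$, and by symmetry equality forces both supports to be cyclic intervals.

In the equality case, opposite shifts give $A=\{0,\dots,a\}$ and $B=\{0,\dots,b\}$, with $a,b\ge1$ and $a+b=n$. Then
$$q_aq_b\ge(r_ar'_0)(r_0r'_b)=q_0q_n,$$
which contradicts $q\in O$.

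Hence $|A|+|B|\le c-2$. For each of the finitely many such pairs $(A,B)$, the factors depend on at most $c-4<n$ parameters. The decomposable laws thus form a null subset of $O$. ∎

## 4 The wedge splitting construction

Throughout this section $d\ge2$, and we write $x=(t,y)\in\mathbb R^{d-1}\times\mathbb R$. We cut a large simplex into small pieces, each of which is part of a wedge. The remaining parts of these wedges will overlap so heavily that they occupy little volume.

### 4.1 Tiles

**Definition 4.1 (Tile).** A *tile* $v$ consists of a simplex $T\subset\mathbb R^{d-1}$ with barycentric coordinates $\lambda_1,\dots,\lambda_d$, an index $i$, an affine function $a$ of $t$, and a height $w>0$. Its *wedge* and its *body* are
$$V_v=\{(t,y):a(t)\le y<a(t)+w\lambda_i(t)\},\qquad S_v=V_v\cap\{t\in T\}.$$
Note that $|S_v|=w|T|/d$. For any $t\in\mathbb R^{d-1}$, let $I_v(t)$ be the closed interval with endpoints $a(t)$ and $a(t)+w\lambda_i(t)$.

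To *split* $v$ with parameter $\alpha\in(0,\frac12]$, let $T'=T\cap\{\lambda_i\ge\alpha\}$. This simplex is homothetic to $T$ with ratio $1-\alpha$, and its barycentric coordinates $\lambda'_j$ satisfy
$$\lambda_i=\lambda_i'+\alpha\sum_{j\ne i}\lambda'_j.\tag{2}$$
Starting from $a$, add the increment $\frac w6\lambda'_i$ and then the $d-1$ increments $\frac{w\alpha}6\lambda'_j$, $j\ne i$. Do this six times in all. By (2), we end at $a+w\lambda_i$.

Each increment, together with the partial sum that precedes it, defines a tile over $T'$. These $6d$ tiles are the *children* of $v$. Their bodies partition $S_v\cap\{t\in T'\}$. The rest of $S_v$ lies in the *waste*
$$E_v=\{(t,y):t\in T\setminus T',\ |y-a(t)|\le2w\alpha\}.$$

Fix a root tile, of generation $0$, and parameters $\alpha_0,\dots,\alpha_{n-1}\in(0,\frac12]$ with $\alpha_{k+1}\le2\alpha_k$. For each $k<n$, split every tile of generation $k$ with parameter $\alpha_k$. Put $\ell_k=\prod_{j<k}(1-\alpha_j)$, and let $E_k$ be the union of the wastes of generation $k$. Tiles of generation $n$ have empty waste.

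**Lemma 4.2 (Small waste).**

*(i) $|E_k|\le4d^2\alpha_k^2\,|S_{\rm root}|$ for $k<n$.*

*(ii) If $x\in S_{\rm root}$ lies in $V_u\setminus S_u$, then $x\in E_v$ for some proper ancestor $v$ of $u$.*

*(iii) If $v$ has generation $k$, then $\operatorname{diam}(S_v\cup E_v)\le C_0\ell_k$, where $C_0$ depends only on the root.*

*Proof.* **(i)** Since $|T\setminus T'|\le d\alpha_k|T|$, we have $|E_v|\le4d^2\alpha_k^2|S_v|$. The bodies of one generation are disjoint subsets of $S_{\rm root}$.

**(ii)** We first show that, if $v$ has generation $k<n$ and $u$ descends from $v$, then
$$I_u(t)\subseteq I_v(t)+[-w_v\alpha_k,\ w_v\alpha_k]\qquad\text{for all }t\in T_v.\tag{3}$$
Consider a tile $(T,i,a,w)$ of generation $k+s$ on the path from $v$ to $u$. The partial sums that define its children have the form
$$a+\frac h6\,w\lambda_i-\frac{w\alpha_{k+s}}6\sum_{j\in J}\lambda'_j,\qquad h\in\{0,\dots,6\},\quad i\notin J.$$
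The first two terms add up to a point of this tile's own interval.

The function $\sum_{j\in J}\lambda'_j$ has oscillation at most $1$ on $T'$ and vanishes at a vertex of $T'$. The simplex $T_v\supseteq T'$ is homothetic to $T'$ with ratio at most $2^{s+1}$. So this function is bounded in absolute value by $2^{s+1}$ on $T_v$. Moreover $w\le6^{-s}w_v$ and $\alpha_{k+s}\le2^s\alpha_k$. The last term is therefore at most $\frac13(\frac23)^sw_v\alpha_k$ in absolute value. Summing over $s\ge0$ gives (3).

Now let $(t,y)\in S_{\rm root}\cap V_u\setminus S_u$, so that $t\notin T_u$. Let $v$ be the last ancestor of $u$ with $t\in T_v$, and let $k$ be its generation. Then $t\notin T'_v$, so $I_v(t)\subseteq[a_v(t),a_v(t)+w_v\alpha_k]$. Since $y\in I_u(t)$, (3) gives $(t,y)\in E_v$.

**(iii)** Applying (3) at the root shows that the affine functions $a_v$ are uniformly bounded on $T_{\rm root}$. Their gradients are therefore uniformly bounded. Finally, $\operatorname{diam}T_v=\ell_k\operatorname{diam}T_{\rm root}$ and $w_v\le6^{-k}w_{\rm root}\le\ell_kw_{\rm root}$. ∎

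### 4.2 Approximation analysis

**Assumption 1 (Margin).** The random vector $X$ is bounded, and $p^*$ is Borel with finitely many values. For some $K>0$ and $\gamma\in(0,1]$, the distance $\rho(x)$ from $x$ to $\{x':p^*(x')\ne p^*(x)\}$ satisfies $\mathbb P(\rho(X)\le r)\le Kr^\gamma$ for all $r>0$.

For instance, the last condition holds with $\gamma=1$ when $X$ has a bounded density and the level sets of $p^*$ have Lipschitz boundaries.

**Theorem 4.3 (Upper bound).** *Let $c\ge5$ and $d\ge2$. Under Assumption 1, for every $m\ge2$ there is a model $p$ of size $m$ with*
$$\mathbb E\,\|p(X)-p^*(X)\|_1\le\frac C{\log m},$$
*where $C$ does not depend on $m$.*

*Proof.* **Parameters.** Choose a root whose body contains every point within distance $1$ of the support of $X$. Given $n\geq1$, set
$$\beta=2/\gamma,\qquad N_k=n-k+2\beta,\qquad\alpha_k=\beta/N_k.$$
Then $\alpha_k\le\frac12$ and $\alpha_{k+1}\le2\alpha_k$. Bernoulli's inequality gives $1-\alpha_k\le(N_{k+1}/N_k)^\beta$, so
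$$\ell_k^\gamma\le(N_k/N_0)^2.\tag{4}$$
Translate all tiles by a vector $\xi$, uniform on the unit ball and independent of $X$.

**The approximant.** Starting at the root, split a tile only if its generation is less than $n$ and $p^*$ is not constant on its body. This leaves at most $(6d)^n$ *final* tiles, with disjoint bodies. For each final tile $u$, let $q_u$ be a value of $p^*$ on $S_u$. Let $\tilde p$ be the convolution of the functions $q_u^{V_u}$.

Suppose that $x\in S_{\rm root}$ avoids the waste of every tile that was split. Then $x$ lies in the body of exactly one final tile $u$. By Lemma 4.2(ii), it lies in no other final wedge. Thus $\tilde p(x)=q_u$. This equals $p^*(x)$ unless $u$ has generation $n$ and $p^*$ is not constant on $S_u$.

**The error.** If $v$ has generation $k$ and $p^*$ is not constant on $S_v$, then $\rho\le C_0\ell_k$ on $S_v\cup E_v$ by Lemma 4.2(iii). Also, by Lemma 4.2(i), any fixed point lies in the translate of $E_k$ with probability $O(\alpha_k^2)$. Using Assumption 1 and (4), we get
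$$\mathbb P_{X,\xi}\big(\tilde p(X)\ne p^*(X)\big)\le C\Big(\sum_{k<n}\alpha_k^2\ell_k^\gamma+\ell_n^\gamma\Big)\le C\,\frac{\beta^2(n+4)}{N_0^2}=O(1/n).$$
Fix a value of $\xi$ for which this bound holds.

**The size.** By Theorem 3.1, there is an $L$ such that each value of $p^*$ is a convolution of at most $L$ sparse laws. By Lemma 2.1, $\tilde p$ is a pointwise limit of models of size $4L(6d)^n$. By dominated convergence, one of them has error $O(1/n)$. Take the largest $n$ with $4L(6d)^n\le m$, and increase $C$ to cover small $m$. ∎

## 5 Lower bounds

In this section, $X$ is uniform on $[-4,5]^d$ and $A_k=[0,1]^k\times\mathbb R^{d-k}$.

### 5.1 Indecomposable targets

We first show that an indecomposable law must be produced by a single unit, however many units there are. Distances between laws are taken in $\|\cdot\|_1$.

**Lemma 5.1 (Stability).** *Let $q$ be indecomposable, let $\mathcal Q$ be the set of its shifts, and let $\mathcal D$ be the set of Dirac laws. Let $0<3\varepsilon<\operatorname{dist}(\mathcal D,\mathcal Q)$. There is $\eta>0$ such that, for every $m$ and every convolution of laws $r=r^1\circledast\dots\circledast r^m$:*

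*(i) if $\|r-\delta_0\|_1\le\eta$, then each $r^i$ is within $\varepsilon$ of $\mathcal D$;*

*(ii) if $\|r-q\|_1\le\eta$, then each $r^i$ is within $\varepsilon$ of $\mathcal D\cup\mathcal Q$, and some $r^i$ is within $\varepsilon$ of $\mathcal Q$.*

*Proof.* The factors of $\delta_0$ belong to $\mathcal D$, and those of $q$ belong to $\mathcal D\cup\mathcal Q$. By compactness of $\Delta_c\times\Delta_c$, for small $\eta\le\varepsilon$ every factor of $r$ is within $\varepsilon$ of the corresponding set. This applies to each $r^i$ and to each partial convolution $r^1\circledast\dots\circledast r^i$.

In case (ii), take the first $i$ for which the partial convolution is within $\varepsilon$ of $\mathcal Q$. The preceding one (which is $\delta_0$ if $i=1$) is within $\varepsilon$ of $\mathcal D$. If $r^i$ were too, their convolution would be within $2\varepsilon$ of $\mathcal D$, contradicting the choice of $\varepsilon$. ∎

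For a finite set $\Theta$ of unit vectors in $\mathbb R^k$, put
$$M_\Theta f(x)=\sup_{e\in\Theta,\ h>0}\frac1{2h}\int_{-h}^h|f(x+se)|\,ds.$$
For $k=1$, the Hardy–Littlewood inequality gives $|\{M_\Theta f\ge\lambda\}|\le C\lambda^{-1}\|f\|_1$. For $k=2$, Katz (1999) proved that
$$|\{M_\Theta f\ge\lambda\}|\le C\log(1+|\Theta|)\,\lambda^{-2}\|f\|_2^2.\tag{5}$$
In both cases $C$ is an absolute constant.

**Theorem 5.2 (One or two zeros).** *Let $k\in\{1,2\}$ and $d\ge k$. Let $q$ be indecomposable with support $S=\{0,\dots,c-k-1\}$, and put $p^*=q^{A_k}$. There are $\eta,a>0$ such that every model $p$ of size $m\ge2$ satisfies*
$$\mathbb P\big(\|p(X)-p^*(X)\|_1>\eta\big)\ge\begin{cases}a&\text{if }k=1,\\ a/\log m&\text{if }k=2.\end{cases}$$

*Proof.* Fixing the last $d-k$ coordinates of a model gives a model of the same size, so we may assume $d=k$. Let $\kappa=\min_{j\in S}q_j$ and $\varepsilon=\kappa/100$. Since $\operatorname{dist}(\mathcal D,\mathcal Q)\ge2\kappa$, we can take $\eta$ from Lemma 5.1. Let $E$ be the set of points of $[-4,5]^k$ where $\|p-p^*\|_1>\eta$.

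**A direction with no wall.** Let $x\in A_k\setminus E$. By Lemma 5.1, some unit $r$ has $r(x)$ within $\varepsilon$ of a shift of $q$. Relabel its classes cyclically so that this shift is $q$. The functions $\theta_j=\log(r_j/r_0)$ are affine.

Any $k$ homogeneous linear inequalities in $\mathbb R^k$ have a nonzero solution: solve $k-1$ of them as equalities and choose the sign. So there is a unit vector $e$ with $\partial_e\theta_j\le0$ for all $j\notin S$. We choose $e$ as a function of the unit and the shift only. As $x$ varies, these directions form a set $\Theta$ with at most $cm$ elements.

**The unit along the ray.** Put $\nu=\max_{j\in S}|\partial_e\theta_j|$, and let $s\geq0$.

If $\nu s\le2$, then for all $j\in S$,
$$r_j(x+se)=\frac{r_j(x)\exp(s\,\partial_e\theta_j)}{\sum_ir_i(x)\exp(s\,\partial_e\theta_i)}\ge\exp(-4)\,(\kappa-\varepsilon)>\varepsilon.$$
Every Dirac law and every nontrivial shift of $q$ vanishes somewhere on $S$. So $r(x+se)$ is farther than $\varepsilon$ from all of them.

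If $\nu s\ge1$, then $r(x+se)$ is farther than $\varepsilon$ from $q$. Indeed, wherever $r$ is within $\varepsilon$ of $q$, we have $|\theta_j-\log(q_j/q_0)|<\frac14$ for all $j\in S$, and one of these $\theta_j$ has moved by at least $1$.

**A segment of errors.** Let $s_0=\min(1/\nu,2)$, with $1/0=\infty$. We claim that $x+se\in E$ for all $s\in[s_0,2s_0]$. These points lie in $[-4,5]^k$. If $s_0=1/\nu$, the unit is farther than $\varepsilon$ from $\mathcal D\cup\mathcal Q$ there. Otherwise $s_0=2$, the points lie outside $A_k$, and the unit is farther than $\varepsilon$ from $\mathcal D$. In both cases Lemma 5.1 proves the claim.

It follows that $M_\Theta\mathbf 1_E\ge\frac14$ on $A_k\setminus E$, a set of measure at least $1-|E|$. For $k=1$, we obtain $1-|E|\le C|E|$. For $k=2$, (5) gives $1-|E|\le C\log(1+cm)\,|E|$. ∎

### 5.2 Two classes

With two classes, every law with a zero is Dirac, so we need a separate argument. In this case $p_0-p_1=\prod_i\tanh(z_i/2)$ with $z_i$ affine (Achab, 2023). We use the function
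$$\psi(z)=-\log|\tanh(z/2)|=2\sum_{j\ge1,\ j\text{ odd}}\frac{e^{-j|z|}}j,$$
familiar from parity-check decoding (Gallager, 1963). The series shows that $\psi(z+s)\le e^{-s}\psi(z)$ for $z,s\geq0$.

**Proposition 5.3 (Binary case).** *Let $c=2$ and $p^*=(\frac34,\frac14)^{A_1}$. Every model $p$ satisfies $\mathbb P\big(\|p(X)-p^*(X)\|_1>\frac1{10}\big)\ge\frac1{81}$.*

*Proof.* Again we may assume $d=1$. Let $E\subseteq[-4,5]$ be the set where the error exceeds $\frac1{10}$, and put $h=\sum_i\psi(z_i)$. On $[-4,5]\setminus E$, we have $0.5<h<1$ inside $[0,1]$ and $h<0.11$ outside it. We may suppose $|E|<1$, and choose points $x_-<0$ and $x_+>1$ in $[-4,5]\setminus E$.

If $z_i$ has no zero in $[x_-,x_+]$, then $\psi(z_i)$ is monotone there. On this interval, such terms add up to at most $h(x_-)+h(x_+)<0.22$. The sum $g$ of the remaining terms therefore exceeds $\frac14$ on $[0,1]\setminus E$.

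Each remaining $z_i$ vanishes in a component $I$ of the open set $\{h>1\}\cap(x_-,x_+)$, which is contained in $E$. Since $\psi>1$ on $[-\frac12,\frac12]$, the slope of $z_i$ is at least $1/|I|$ in absolute value. The terms attached to $I$ add up to at most $1$ at its endpoints. They thus add up to at most $e^{-s/|I|}$ at distance $s$ from $I$, and their integral outside $I$ is at most $2|I|$. Summing over $I$ gives
$$\tfrac14(1-|E|)\le\int_{[0,1]\setminus E}g\le2|E|.$$
So $|E|\ge\frac19$, while $[-4,5]$ has length $9$. ∎

## 6 Application: the five-class threshold

**Theorem 6.1 (Universality).** *Let $d\ge1$, and let $\mu$ be a Borel probability measure on $\mathbb R^d$.*

*(i) If $c\ge5$, checkered regression is universal for $\mu$.*

*(ii) If $c\in\{2,3,4\}$ and $\mu$ is not singular with respect to Lebesgue measure, it is not universal for $\mu$.*

*Proof.* **(i)** By embedding $\mathbb R$ in $\mathbb R^2$ if necessary, assume $d\ge2$. By uniform approximation, assume that $p^*$ has finitely many values. By inner regularity, its level sets contain compact sets of total measure at least $1-\epsilon$. Redefine $p^*$ outside these compact sets so that it is constant on a neighborhood of each. For $\mu$ conditioned on their union, $\rho$ is bounded below, so Assumption 1 holds. Theorem 4.3 then shows that the infimum of the original error is at most $2\epsilon$.

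**(ii)** Use Proposition 5.3 for $c=2$, and Theorem 5.2 with Example 2.2 for $c=3,4$. In each case we get a target and constants $\eta,a>0$ such that every model errs by more than $\eta$ on a fraction at least $a$ of $[-4,5]^d$. By affine invariance, we can transport this target to any cube.

The absolutely continuous part of $\mu$ has density at least some $\lambda>0$ on a set of positive measure. By Lebesgue's density theorem, this set fills a fraction at least $1-a/2$ of some cube $Q$. For the target transported to $Q$, every model has error at least $\eta\lambda a|Q|/2$. ∎

**Theorem 6.2 (Sharp rate).** *Let $c\ge5$ and $d\ge2$. Let $e_m$ be the infimum of $\mathbb E\|p(X)-p^*(X)\|_1$ over models of size $m$. Under Assumption 1, $e_m=O(1/\log m)$. For $X$ uniform on a cube, there is a two-valued $p^*$ that satisfies Assumption 1 and has $e_m=\Theta(1/\log m)$.*

*Proof.* The upper bound is Theorem 4.3. For the lower bound, take $q$ from Proposition 3.2 and apply Theorem 5.2 with $k=2$. The target $q^{A_2}$ satisfies Assumption 1 with $\gamma=1$. ∎

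**Remark 6.3 (Log-loss).** The same threshold governs the training objective. Let $p^*$ be the posterior of a label $Y$ given $X$. Appending the constant unit $(1-\theta)\delta_0+\theta U$, with $0<\theta<1$, replaces $p$ by $(1-\theta)p+\theta U$. The resulting log-loss is Lipschitz in $p$, and at $p=p^*$ it exceeds the Bayes value by at most $-\log(1-\theta)$. Hence, for $c\ge5$, the infimum of the expected log-loss always equals the Bayes value. For the targets of Theorem 6.1(ii), Pinsker's inequality gives a positive gap that does not shrink with $m$.

**Remark 6.4 (Unused classes).** A problem with at most four labels can be treated as a five-class problem in which some labels never occur. By Theorem 6.1(i), this padding restores universality.

## 7 Conclusion

Checkered regression approximates all posteriors exactly when it has at least five classes. Even then, a two-valued posterior in the plane can require $\exp(\Theta(1/\epsilon))$ units for accuracy $\epsilon$. Both facts come from the same count: for $c\geq5$, every law splits into factors with two unused classes, but not always into factors with three. We have not addressed the following questions:

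- Which posteriors can be approximated when $c\le4$?
- What is the optimal rate for smooth posteriors bounded away from zero?
- Can the factorization of Theorem 3.1(i) be approximated in polynomial time? The parity argument gives only its existence.
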